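\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wb}{\widehat\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral Regularization under Gaussian Random Design:\\
A Characterization of Averaged Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

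\maketitle

\begin{abstract}
We study the optimality of spectral filters for coefficient recovery when the rows of the design are Gaussian with unknown covariance. We consider all filters $s/(s+\psi(s))$ with a continuous positive penalty function $\psi$. For known noise variance, such a filter is a Bayes rule in arbitrarily large dimensions and samples if and only if it is an average of ridge filters, with an infinite penalty allowed. Equivalently, $\psi$ is operator monotone. In the Inclusive Ridge family the threshold is exactly order one, at every sample size and dimension. Orders at most one are proper Bayes and admissible, whereas higher orders and gradient flow are Bayes for no prior, proper or improper. The same class has a frequentist characterization. When $p/n\to\gamma\in(0,\infty)$ and the covariance is bounded, ridge averages are precisely the filters that cannot be improved near any population spectrum by a margin that is uniform in the signal and the noise level. For gradient flow and for each order above one, another fixed filter gives such an improvement near every spectrum in an open dense set. When $p/n\to1$, the population eigenvalues stay in a compact positive interval, and the stopping time then tends to infinity, an explicit ridge estimator has $0.9736\ldots$ times the risk of gradient flow, uniformly over signals and noise levels.
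\end{abstract}

\section{Introduction}

Ridge regression \cite{HK} multiplies the least-squares coefficient in a principal direction with eigenvalue $s$ by $s/(s+\zeta)$. Other regularizers use other multipliers, and a basic problem is to decide which shapes are worth considering. Vasilaky and Vasilaky \cite{VV} study the Inclusive Ridge (IR) family and its exponential limit,
\begin{equation}\label{eq:ir}
f_{\zeta,\eta}(s)=1-\Big(\frac{\zeta}{\zeta+s}\Big)^{\eta},
\qquad f_\kappa^\infty(s)=1-e^{-s/\kappa}.
\end{equation}
Integer orders $\eta$ give iterated Tikhonov regularization, orders below one soften the ridge filter, and $f_\kappa^\infty$ is gradient flow stopped at time $1/\kappa$. For a fixed design with two distinct singular values, they show that changing $\eta$ improves on an interior ridge optimum for almost every signal. They close with a Gaussian-prior interpretation of the family and propose an extension to high-dimensional asymptotics.

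With a fixed design, no shape can be ruled out in advance. Every filter with values in $(0,1)$ is the best filter for some signal, and it is Bayes for a Gaussian prior aligned with the singular vectors of the design \cite{Cohen,FF}. Sampling the design changes the question. The signal may be related to the population covariance in any way, but it is fixed before the sample eigenvectors are drawn. We ask which filters remain optimal under this restriction.

For Gaussian designs, coefficient risk, and filters with a continuous positive penalty function, we obtain the same answer in two ways. Theorem~\ref{thm:bayes} is exact and takes the noise variance as known. A filter is a posterior mean in arbitrarily large dimensions and samples, for some joint prior on the coefficients and the covariance, if and only if it is an average of ridge filters. Necessity comes from Loewner's theorem on matrix monotone functions \cite{Loewner}. Sufficiency rests on a positivity theorem for Laplace transforms on the cone of positive semidefinite matrices. In the family \eqref{eq:ir}, the Bayes rules are exactly those with $\eta\le1$, for every $n$ and $p$.

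Theorem~\ref{thm:improve} makes no reference to priors. When $p/n\to\gamma\in(0,\infty)$ and the covariance is bounded, no estimator improves on a ridge average uniformly in signal and noise near any population spectrum. Every other filter can be so improved near some spectrum. For $\eta>1$ and for gradient flow, this happens on an open dense set of spectra (Theorem~\ref{thm:generic}). Thus ridge is suboptimal for generic signals, while for generic spectra the sharpened filters are suboptimal for all signals at once. Theorem~\ref{thm:square} computes a margin explicitly for nearly square designs, well-conditioned covariances and long stopping times.

Earlier work compares filters in two other ways. One line bounds risks up to constant factors, and finds that gradient descent dominates ridge \cite{AKT,Wu} and that principal component regression dominates all monotone filters \cite{Kim}. Our comparisons allow no constant factor, so the conclusions do not conflict. A second line fixes the signal and finds the best filter in the proportional limit. Ridge is optimal in isotropic problems \cite{Dicker,DW}, and Stark, K\"ostenberger and D\"ornemann \cite{SKD} characterize the problems in which it is the best continuous filter for prediction. Lu, Goodhill and Hu \cite{LGH} estimate the best filter from data. The closest work is that of Lecoiu, Mukherjee and Sur \cite{LMS}, who show that the optimal filter for a finitely spiked covariance is a rational function that depends on the signal. We address the inverse question of which filters can be optimal, and our improving filters depend on neither the signal nor the noise level. That conditioning on the design can change decision-theoretic conclusions goes back to Brown \cite{Brown}.

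\section{Estimator and finite-sample optimality}

\subsection{Model and spectral definition}

Let
\begin{equation}\label{eq:model}
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
where the rows of $X\in\R^{n\times p}$ are independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, and $\Sigma\succ0$ is unknown. Write $S=X^\top X/n$. A \emph{filter} is a function
\[
f(s)=s\varphi(s),\qquad \varphi(s)=\frac1{s+\psi(s)},
\]
whose \emph{penalty function} $\psi:[0,\infty)\to(0,\infty)$ is continuous. Equivalently, $\varphi$ is continuous and positive on $[0,\infty)$ with $s\varphi(s)<1$. Filters therefore form a convex set, and each $\varphi$ is bounded. The associated estimator is
\begin{equation}\label{eq:est}
\wb_f=(S+\psi(S))^{-1}X^\top y/n .
\end{equation}
The coefficient risk $R(\delta)=\E\|\delta-\beta\|^2$ averages over both $X$ and $\varepsilon$.

\begin{proposition}[Coefficient risk]\label{prop:risk}
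With $\chi_f(s)=s\varphi(s)^2-2\varphi(s)$,
\begin{equation}\label{eq:risk}
R(\wb_f)=\|\beta\|^2+\E\,\beta^\top S\chi_f(S)\beta+\frac{\sigma^2}{n}\,\E\tr\{S\varphi(S)^2\}.
\end{equation}
For any two filters,
\begin{equation}\label{eq:lip}
|R(\wb_f)-R(\wb_{\tilde f})|\le2\|\varphi-\tilde\varphi\|_\infty\,(\beta^\top\Sigma\beta+\sigma^2).
\end{equation}
\end{proposition}
\begin{proof}
Given $X$, the bias is $-(I-f(S))\beta$ and the covariance is $\sigma^2S\varphi(S)^2/n$. Since $(1-f)^2=1+s\chi_f$, this gives \eqref{eq:risk}. Both $\chi_f$ and $s\varphi^2$ change by at most $2|\varphi-\tilde\varphi|$ when $f$ is replaced by $\tilde f$. Also $\E S=\Sigma$, and $S$ has at most $n$ nonzero eigenvalues.
\end{proof}

A filter is a \emph{ridge average} if
\begin{equation}\label{eq:avg}
f(s)=\int_{(0,\infty]}\frac{s}{s+\zeta}\,\Lambda(d\zeta)
\end{equation}
for a probability measure $\Lambda$. The value $\zeta=\infty$ represents the zero estimator.

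We use the following classical facts \cite[Theorems 6.2, 7.3 and 12.17]{SSV}. For $\psi:(0,\infty)\to(0,\infty)$, these three properties are equivalent.
\begin{enumerate}
\item $\psi$ is \emph{operator monotone}: $0\prec T_1\preceq T_2$ implies $\psi(T_1)\preceq\psi(T_2)$, for symmetric matrices of every size.
\item There are $a,b\ge0$ and a measure $\rho$ with $\int(1+c)^{-1}\rho(dc)<\infty$ such that
\begin{equation}\label{eq:cbf}
\psi(s)=a+bs+\int_{(0,\infty)}\frac{s}{s+c}\,\rho(dc).
\end{equation}
\item $1/\psi$ is a \emph{Stieltjes function}: a nonnegative constant plus $\int_{[0,\infty)}(s+c)^{-1}\alpha(dc)$ for some measure $\alpha\ge0$.
\end{enumerate}

\begin{lemma}\label{lem:avg}
A filter is a ridge average if and only if its penalty function is operator monotone.
\end{lemma}
\begin{proof}
If $\psi$ is operator monotone, so is $s+\psi$, and $\varphi$ is a Stieltjes function. Since $\varphi(0)<\infty$ and $s\varphi(s)<1$, its constant term vanishes, and its measure has no atom at zero and total mass at most one. Placing the remaining mass at $\infty$ gives \eqref{eq:avg}. Conversely, \eqref{eq:avg} makes $\varphi$ a Stieltjes function, so $s+\psi$ has the form \eqref{eq:cbf}. Its linear coefficient is $\lim_{s\to\infty}(s+\psi(s))/s\ge1$. Hence $\psi$ has that form too.
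\end{proof}

\subsection{When is a spectral filter a Bayes rule?}

Fix $\sigma>0$. We call $\wb_f$ \emph{generalized Bayes} at $(n,p)$ if there is a nonzero $\sigma$-finite measure $\pi$ on the pairs $(\beta,\Sigma)$ such that, for almost every $(X,y)$, the posterior is proper and the posterior mean of $\beta$ equals $\wb_f$. It is \emph{proper Bayes} if $\pi$ can be taken to be a probability measure. The prior may depend on $(n,p,\sigma)$, and it may couple $\beta$ and $\Sigma$ arbitrarily.

\begin{theorem}[Bayes filters]\label{thm:bayes}
Under \eqref{eq:model} with known $\sigma$, the following are equivalent for a filter $f$.
\begin{enumerate}
\item[(i)] $f$ is a ridge average.
\item[(ii)] For every $p$ and all sufficiently large $n$, $\wb_f$ is proper Bayes and admissible.
\item[(iii)] $\wb_f$ is generalized Bayes along some sequence of pairs $(n,p)$ with $\min(n,p)\to\infty$.
\end{enumerate}
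If the penalties in \eqref{eq:avg} are bounded away from zero, then $\wb_f$ is proper Bayes and admissible for all $n$ and $p$.
\end{theorem}

We begin with necessity. A linear posterior mean forces a Gaussian law for $\beta$ given $X$, as in \cite{DY}. The likelihood of $\Sigma$ then restricts how this law can vary with $X$.

\begin{proposition}[Matrix monotonicity]\label{prop:nec}
If $\wb_f$ is generalized Bayes at $(n,p)$, then $\psi(T_1)\preceq\psi(T_2)$ for all symmetric matrices $0\prec T_1\preceq T_2$ of size $k=\min(n,p)$. In particular, $\psi$ is nondecreasing.
\end{proposition}
\begin{proof}
We first choose $O\in\R^{p\times k}$ with orthonormal columns such that the posterior-mean identity holds at $(ZO^\top,y)$ for almost every $(Z,y)\in\R^{n\times k}\times\R^n$. If $n\ge p$, take $O=I_p$. If $n<p$, let $Z$ be standard Gaussian and let $O$ be independent and uniformly distributed. The law of $ZO^\top$ is invariant under right rotations, so it is determined by the law of $ZZ^\top$. The latter has a density on the positive definite cone. Hence $ZO^\top$ has an absolutely continuous law, and Fubini's theorem provides a suitable $O$.

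Put $T=Z^\top Z/n$, $x=O^\top\beta$, $w=Z^\top y/\sigma^2$ and $v=\sigma^2/n$. Let $\mu_T$ be the image under $(\beta,\Sigma)\mapsto x$ of the measure
\[
(\det\Sigma)^{-n/2}\exp\Big\{-\frac n2\tr(TO^\top\Sigma^{-1}O)\Big\}\,\pi(d\beta,d\Sigma).
\]
By construction,
\begin{equation}\label{eq:order}
T_1\preceq T_2\quad\Longrightarrow\quad\mu_{T_2}\le\mu_{T_1}.
\end{equation}
The posterior of $x$ is proportional to the integrand of
\[
L(w)=\int\exp\{x^\top w-x^\top Tx/(2v)\}\,\mu_T(dx).
\]
For almost every $Z$, the convex function $L$ is finite almost everywhere, so it is finite and smooth everywhere. The posterior-mean identity gives $\nabla\log L(w)=O^\top\wb_f=v\varphi(T)w$. By uniqueness of Laplace transforms, $e^{-x^\top Tx/(2v)}\mu_T(dx)$ is a multiple of $N(0,v\varphi(T))$. Thus, for a dense set of positive definite $T$,
\[
\mu_T(dx)=C(T)\exp\{-x^\top\psi(T)x/(2v)\}\,dx,\qquad 0<C(T)<\infty .
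\]
If $T_1\preceq T_2$ belong to this set, \eqref{eq:order} shows that $x^\top\{\psi(T_2)-\psi(T_1)\}x$ is bounded below on $\R^k$. A quadratic form that is bounded below is nonnegative. Every ordered pair is a limit of strictly ordered pairs from the dense set, so continuity of $\psi$ completes the proof.
\end{proof}

For the converse, write $\langle W,S\rangle=\tr(WS)$. A \emph{kernel} will mean a family of nonnegative measures $Q_u$ on the positive semidefinite $p\times p$ matrices, measurable in $u\in\R^p$.

\begin{lemma}[Construction of the prior]\label{lem:prior}
Let $f$ be a ridge average and let $\Sigma_0\succ0$. Suppose that a kernel satisfies
\begin{equation}\label{eq:kernel}
\int e^{-\langle W,S\rangle}Q_u(dW)=m(S)\,e^{-u^\top\psi(S)u}
\end{equation}
for all $u$ and almost every $X$, where $m>0$ and $\E_{\Sigma_0}m(S)<\infty$. Then $\wb_f$ is Bayes for the proper prior
\begin{equation}\label{eq:prior}
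\pi(d\beta,dW)\propto(\det\Sigma)^{n/2}\,Q_u(dW)\,d\beta,\qquad
\Sigma^{-1}=\Sigma_0^{-1}+\frac2nW,\quad u=\Big(\frac{n}{2\sigma^2}\Big)^{1/2}\beta .
\end{equation}
It is admissible over any parameter set that carries this prior.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:prior} by the density of $X$ and integrate over $W$. The determinants cancel, and the joint density of $(\beta,X)$ is proportional to
\[
m(S)\exp\Big\{-\frac n2\tr(S\Sigma_0^{-1})\Big\}\exp\Big\{-\frac{n}{2\sigma^2}\beta^\top\psi(S)\beta\Big\}.
\]
This is integrable because $\psi\ge\psi(0)>0$, so the prior is proper. Moreover, $\beta\mid X\sim N(0,\sigma^2\psi(S)^{-1}/n)$. The law of $y$ given $(\beta,X)$ does not involve $\Sigma$, so the posterior mean is \eqref{eq:est}. The Bayes risk is at most $p\sigma^2/(n\psi(0))$. An estimator whose risk is no larger $\pi$-almost everywhere must therefore equal $\wb_f$ almost surely under the marginal law. That law has a positive Lebesgue density, so the two risk functions coincide.
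\end{proof}

Finite averages have an explicit prior that changes the covariance only by a perturbation of bounded rank.

\begin{proposition}[Finite averages]\label{prop:finite}
Suppose that the restriction of $\Lambda$ to $(0,\infty)$ consists of $k$ atoms. For all $n$, $p$ and $\Sigma_0\succ0$, the estimator $\wb_f$ is proper Bayes and admissible over
\[
\{(\beta,\Sigma):\ 0\prec\Sigma\preceq\Sigma_0,\ \rank(\Sigma_0-\Sigma)\le k\}.
\]
\end{proposition}
\begin{proof}
The rational function $1/\varphi$ has $k-1$ finite poles, so $\rho=\sum_{i<k}\rho_i\delta_{c_i}$ in \eqref{eq:cbf}. Take independent vectors $w_i\sim N\big((\rho_i/c_i)^{1/2}u,\,I/(2c_i)\big)$. Completing the square gives
\[
\E e^{-w_i^\top Sw_i}=\det(I+S/c_i)^{-1/2}\exp\{-\rho_i\,u^\top S(S+c_iI)^{-1}u\}.
\]
Let $Q_u$ be $e^{-a\|u\|^2}$ times the law of $W=buu^\top+\sum_{i<k}w_iw_i^\top$. Then \eqref{eq:kernel} holds with $m\le1$, and $\rank W\le k$. Apply Lemma~\ref{lem:prior}.
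\end{proof}

This construction uses one determinant factor for each atom of $\rho$, and it does not pass to the limit for continuous averages such as the softened IR filters. The next result shows that a single power of the determinant suffices for all operator monotone functions.

\begin{proposition}[Positivity on the matrix cone]\label{prop:pos}
For every $p$ there is $A=A(p)<\infty$ with the following property. If $\psi$ has the form \eqref{eq:cbf} and $\rho$ is carried by $[c_0,\infty)$ for some $c_0\ge0$, then there is a kernel such that
\[
\int e^{-\langle W,S\rangle}Q_u(dW)=\det(S+c_0I)^{-A}\,e^{-u^\top\psi(S)u}
\]
for all $u\in\R^p$ and all symmetric $S\succ-c_0I$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Clearly (ii) implies (iii). Proposition~\ref{prop:nec} and Lemma~\ref{lem:avg} show that (iii) implies (i). Assume (i), and apply Proposition~\ref{prop:pos} with $c_0=0$. When $\Sigma=I$ and $n\ge p$, $\det(nS)$ is a product of independent chi-squared variables with $n,\ldots,n-p+1$ degrees of freedom. Hence $\E\det(S)^{-A}<\infty$ for $n>2A+p-1$, and Lemma~\ref{lem:prior} gives (ii).

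If $\Lambda$ is carried by $[\zeta_0,\infty]$ with $\zeta_0>0$, then $\varphi$ is positive and analytic on $(-\zeta_0,\infty)$. So $\psi$ is real analytic there, and Stieltjes inversion shows that $\rho$ is carried by $[\zeta_0,\infty)$. We may then take $c_0=\zeta_0$. The resulting function $m$ is bounded on the positive semidefinite cone, so Lemma~\ref{lem:prior} applies for all $n$ and $p$.
\end{proof}

\begin{corollary}[The threshold at order one]\label{cor:ir}
Under \eqref{eq:model} with known $\sigma$, let $n,p\ge1$ and $\zeta,\kappa>0$. The IR estimator is proper Bayes and admissible if $0<\eta\le1$. It is not generalized Bayes if $\eta>1$, and neither is the exponential estimator.
\end{corollary}
\begin{proof}
For $0<\eta<1$, Euler's integral gives $(1+s/\zeta)^{-\eta}=\E(1+sB/\zeta)^{-1}$ with $B\sim\operatorname{Beta}(\eta,1-\eta)$. Thus $f_{\zeta,\eta}$ averages ridge filters with penalties $\zeta/B\ge\zeta$. The case $\eta=1$ is ridge itself. In the remaining cases, $s/\psi(s)$ equals $(1+s/\zeta)^\eta-1$ or $e^{s/\kappa}-1$. These functions are strictly convex and vanish at zero, so $\psi$ is strictly decreasing. Apply Proposition~\ref{prop:nec}.
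\end{proof}

\begin{remark}
Failure to be generalized Bayes does not by itself prove inadmissibility over the set of all $(\beta,\Sigma)$, and we make no such claim. The next section obtains risk improvements over neighborhoods of a population spectrum.
\end{remark}

\section{Proportional scaling and uniform improvement}

\subsection{Which filters can be improved for every signal?}

Fix $\gamma\in(0,\infty)$. For $M>0$, let $\mathcal P_M$ be the set of probability measures on $[0,M]$ with the weak topology. Write $H_\Sigma$ for the empirical distribution of the eigenvalues of $\Sigma$.

\begin{definition}\label{def:imp}
A filter $f$ is \emph{uniformly improvable} at $H\in\mathcal P_M$ if there are $\epsilon>0$, $n_0$, an open neighborhood $\mathcal N$ of $H$ in $\mathcal P_M$, and estimators $\delta_{n,p}$ such that
\begin{equation}\label{eq:imp}
R(\delta_{n,p})\le R(\wb_f)-\epsilon\,(\beta^\top\Sigma\beta+\sigma^2)
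\qquad\text{for all }\beta\in\R^p,\ \sigma>0,
\end{equation}
whenever $n\ge n_0$, $|p/n-\gamma|\le\epsilon$ and $H_\Sigma\in\mathcal N$. It is improvable \emph{by a filter} if one can take $\delta_{n,p}=\wb_g$ for a single filter $g$.
\end{definition}

The margin in \eqref{eq:imp} is a fixed fraction of the response variance. The neighborhood leaves the eigenvectors of $\Sigma$ free. It also allows a small proportion of the eigenvalues to lie anywhere in $(0,M]$, and these directions may carry all of the signal.

\begin{theorem}[Unimprovable filters]\label{thm:improve}
Under \eqref{eq:model}, for every $\gamma\in(0,\infty)$:
\begin{enumerate}
\item[(a)] A ridge average is not uniformly improvable at any $H\in\mathcal P_M$, for any $M$, even by nonlinear estimators that know $\sigma$.
\item[(b)] If a filter is not a ridge average, there is $\theta>0$ such that, for every $M\ge\theta$, it is uniformly improvable by a filter at the point mass $\delta_\theta\in\mathcal P_M$.
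\end{enumerate}
\end{theorem}

Define the odds of a filter by
\[
\xi(s)=\frac{f(s)}{1-f(s)}=\frac{s}{\psi(s)}.
\]
Call $f$ \emph{sharpened} if $\xi$ extends holomorphically to $\{\Re z>0\}$ and $|\xi(z)/z|\to\infty$ as $z\to\infty$ along the ray $\arg z=\pi/4$. Every IR filter with $\eta>1$ is sharpened, as is the exponential filter. So is nonstationary iterated Tikhonov regularization with at least two steps, for which $\xi(s)=\prod_i(1+s/\zeta_i)-1$.

\begin{theorem}[Generic suboptimality of sharpened filters]\label{thm:generic}
Under \eqref{eq:model}, let $\gamma,M\in(0,\infty)$ and let $f$ be sharpened. The set of $H$ at which $f$ is uniformly improvable by a filter is open and dense in $\mathcal P_M$. It contains every distribution with finite support in $(0,M]$.
\end{theorem}

\subsection{Limiting risk and a duality condition}

We use two results on sample covariance matrices. If $p/n\to\gamma$ and $H_\Sigma\to H$ in $\mathcal P_M$, the eigenvalue distribution of $K=XX^\top/n$ converges in probability to a law $P_0$ on $[0,\infty)$ \cite{SB}. Its Stieltjes transform is $\int(s-z)^{-1}P_0(ds)=-1/\omega(z)$, where $\omega$ maps the upper half-plane $\C^+$ into itself and satisfies
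\begin{equation}\label{eq:mp}
z=\Theta(\omega(z)),\qquad \Theta(\omega)=\omega+\gamma\int\frac{t\omega}{\omega-t}\,H(dt).
\end{equation}
Moreover, this transform extends continuously from $\C^+$ to $(0,\infty)$, where $P_0$ has a continuous density \cite{SC}. We call the open set on which the density is positive the \emph{bulk}. It is nonempty if $H\ne\delta_0$, and $\omega$ extends continuously to it with values in $\C^+$.

For $t\ge0$, define a probability measure $P_t$ on $[0,\infty)$ by
\begin{equation}\label{eq:Pt}
\int\frac{P_t(ds)}{s-z}=\frac1{t-\omega(z)}.
\end{equation}
Such a measure exists because the right side maps $\C^+$ into itself, is asymptotic to $-1/z$ along the imaginary axis, and is real analytic on $(-\infty,0)$, where $\omega<0$. It is weakly continuous in $t$. Set
\[
J_f(t)=\int\chi_f\,dP_t,\qquad V_f=\int s\varphi(s)^2\,P_0(ds).
\]
Limits of the following kind are known \cite{LP,DW,LMS}. We include a proof because we need uniformity in the signal.

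\begin{lemma}[Limiting risk]\label{lem:limit}
Suppose that $p/n\to\gamma$ and $H_\Sigma\to H$ in $\mathcal P_M$. Let $t_j$ be the eigenvalues of $\Sigma$, and let $\beta_j$ be the coordinates of $\beta$ in a corresponding orthonormal eigenbasis. Uniformly in $\beta$ and $\sigma$,
\[
R(\wb_f)=\|\beta\|^2+\sum_jt_j\beta_j^2J_f(t_j)+\sigma^2V_f+o(1)\,(\beta^\top\Sigma\beta+\sigma^2).
\]
\end{lemma}
\begin{proof}
We may take $\Sigma$ diagonal, so that the columns of $X$ are $t_j^{1/2}g_j$ with independent $g_j\sim N(0,I_n)$. Changing the signs of columns shows that $\E S\chi_f(S)$ is diagonal. Since $S\chi_f(S)=X^\top\chi_f(K)X/n$, its $j$th entry is $t_j\E g_j^\top\chi_f(K)g_j/n$.

Consider any sequence of indices with $t_j\to t$. Put $K_j=K-t_jg_jg_j^\top/n$ and $a_n=g_j^\top(K_j-z)^{-1}g_j/n$ for $z\in\C^+$. The matrix $K_j$ is independent of $g_j$ and has limiting spectrum $P_0$, and the conditional variance of $a_n$ is $O(1/n)$. Hence $a_n\to-1/\omega(z)$ in probability. The Sherman--Morrison formula gives
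\[
\frac1ng_j^\top(K-z)^{-1}g_j=\frac{a_n}{1+t_ja_n}\longrightarrow\frac1{t-\omega(z)}.
\]
The left side is at most $\|g_j\|^2/(n\Im z)$ in modulus, so its expectation converges too. The expected spectral measure of $K$ at $g_j/\sqrt n$ therefore converges weakly to $P_t$. By a subsequence argument, $\E g_j^\top\chi_f(K)g_j/n-J_f(t_j)\to0$ uniformly in $j$. Finally, $\E\tr\{S\varphi(S)^2\}/n=\E\tr\{K\varphi(K)^2\}/n\to V_f$. Substitute in \eqref{eq:risk}.
\end{proof}

\begin{proposition}[Duality]\label{prop:dual}
If $f$ is not uniformly improvable by a filter at $H\in\mathcal P_M$, there is a finite measure $\nu\ge0$ on $[0,M]$ such that, for every $s$ in the bulk,
\begin{equation}\label{eq:dual}
\xi(s)=\int\frac{|\omega(s)|^2}{|t-\omega(s)|^2}\,\nu(dt).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that a filter $g$ has $J_g<J_f$ on $[0,M]$ and $V_g<V_f$. By continuity, both gaps are at least some $2\epsilon>0$. Then \eqref{eq:imp} holds for $\wb_g$ when $n$ is large and $(p/n,H_\Sigma)$ is close to $(\gamma,H)$, since a sequence of counterexamples would contradict Lemma~\ref{lem:limit}. So no such $g$ exists.

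Consequently, the set
\[
\mathcal C=\{(h,x)\in C[0,M]\times\R:\ h>J_g-J_f\text{ and }x>V_g-V_f\text{ for some filter }g\}
\]
does not contain the origin. It is open, and it is convex because $J_g(t)$ and $V_g$ are convex in $g$. The separation theorem gives a nonzero pair $(\nu,w)$ with $\int h\,d\nu+wx\ge0$ on $\mathcal C$. Since $\mathcal C$ is closed under increasing $h$ and $x$, we have $\nu\ge0$ and $w\ge0$. Also, $f$ minimizes $\int J_g\,d\nu+wV_g$ over all filters $g$.

Adding a sufficiently small multiple of any continuous compactly supported function on $[0,\infty)$ to $\varphi$ produces another filter. With $P_\nu=\int P_t\,\nu(dt)$, the first-order condition is therefore
\[
(1-f)\,dP_\nu=wf\,dP_0 .
\]
Because $f<1$, $w=0$ would force $\nu=0$. We may thus take $w=1$, so that $dP_\nu=\xi\,dP_0$. On the bulk, Stieltjes inversion in \eqref{eq:Pt} shows that $P_t$ has density $\pi^{-1}\Im\omega(s)/|t-\omega(s)|^2$. Taking the ratio of densities gives \eqref{eq:dual}.
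\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:improve}]
(a) Suppose that \eqref{eq:imp} holds, and fix $\sigma$. We have $\int\zeta^{-1}\Lambda(d\zeta)=\varphi(0)<\infty$ and
\[
\sup_{s\ge0}\Big|\frac1{s+\zeta}-\frac1{s+\zeta'}\Big|=\Big|\frac1\zeta-\frac1{\zeta'}\Big|.
\]
Rounding the penalties upward to a fine finite grid containing $\infty$ therefore gives a finite ridge average $\tilde f$ with $\|\varphi-\tilde\varphi\|_\infty\le\epsilon/4$. Let $k$ be its number of finite atoms. By \eqref{eq:lip}, $\delta_{n,p}$ has strictly smaller risk than $\wb_{\tilde f}$ whenever $H_\Sigma\in\mathcal N$.

Choose $n,p$ large with $|p/n-\gamma|\le\epsilon$, and choose $0\prec\Sigma_0\preceq MI$ with $H_{\Sigma_0}$ close to $H$. A perturbation of rank $k$ changes the eigenvalue distribution function by at most $k/p$. Hence every covariance in the parameter set of Proposition~\ref{prop:finite} has $H_\Sigma\in\mathcal N$. This contradicts the admissibility of $\wb_{\tilde f}$ over that set.

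(b) Suppose that for every $\theta>0$ there is $M\ge\theta$ for which $f$ is not improvable by a filter at $\delta_\theta$. Let $\nu_\theta$ be given by Proposition~\ref{prop:dual}. For $H=\delta_\theta$, equation \eqref{eq:mp} reads
\[
\omega^2-(z+\theta-\gamma\theta)\omega+\theta z=0 .
\]
The bulk is $I_\theta=\big(\theta(1-\sqrt\gamma)^2,\theta(1+\sqrt\gamma)^2\big)$, and there the two roots are conjugate. Thus $|\omega(s)|^2=\theta s$ and
\[
|t-\omega(s)|^2=\ell_{\theta,t}(s):=t(t-\theta+\gamma\theta)+(\theta-t)s .
\]
Equation \eqref{eq:dual} says that $1/\psi$ agrees on $I_\theta$ with
\[
\tau_\theta(z)=\theta\int\frac{\nu_\theta(dt)}{\ell_{\theta,t}(z)}.
\]
The denominator does not vanish on $(\C\setminus\R)\cup I_\theta$, so $\tau_\theta$ is holomorphic there. Bulks for nearby values of $\theta$ overlap. By the identity theorem, all the $\tau_\theta$ coincide off the real axis. Hence $\tau_1$ continues holomorphically across all of $(0,\infty)$, with real values $1/\psi$.

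For $t\ne1$, write $\ell_{1,t}(z)=(t-1)(x_t-z)$ with $x_t=t(t-1+\gamma)/(t-1)$. Since $\ell_{1,t}>0$ on $I_1$, the point $x_t$ lies to the right of $I_1$ for $t>1$ and to the left for $t<1$. Therefore
\[
\tau_1(z)=\frac{\nu_1(\{1\})}{\gamma}+\int\frac{\alpha(dx)}{x-z},\qquad\int\frac{|\alpha|(dx)}{1+|x|}<\infty,
\]
where the signed measure $\alpha$ is nonpositive to the left of $I_1$ and nonnegative to the right. The real analytic continuation and Stieltjes inversion show that $\alpha$ vanishes on $(0,\infty)$. It follows that
\[
\frac1{\psi(s)}=\frac{\nu_1(\{1\})}{\gamma}+\int_{(-\infty,0]}\frac{|\alpha|(dx)}{s+|x|},\qquad s>0 .
\]
This is a Stieltjes function, so $f$ is a ridge average by Lemma~\ref{lem:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The set is open by Definition~\ref{def:imp}. Distributions $H=\sum_ih_i\delta_{\theta_i}$ with finitely many distinct atoms $\theta_i\in(0,M]$ and weights $h_i>0$ are dense, so it suffices to treat these.

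Suppose that $f$ is not improvable by a filter at such an $H$. Take $\nu$ from Proposition~\ref{prop:dual}, and put $G(\omega)=\int(t-\omega)^{-1}\nu(dt)$. The function $\Theta$ is rational with real coefficients. Its poles are simple: one is at infinity, and the others are the $\theta_i$, with residues $\gamma h_i\theta_i^2>0$.

Choose a point $s_0$ of the bulk that is not a critical value of $\Theta$. Let $\omega_+$ and $\omega_-$ be the local inverses of $\Theta$ that equal $\omega(s)$ and $\overline{\omega(s)}$ for real $s$ near $s_0$. By \eqref{eq:dual} and the identity theorem, near $s_0$,
\begin{equation}\label{eq:cont}
\xi(z)=\frac{\omega_+(z)\,\omega_-(z)}{\omega_+(z)-\omega_-(z)}\,\big\{G(\omega_+(z))-G(\omega_-(z))\big\}.
\end{equation}
Continue both inverses from $s_0$ along a path in the open first quadrant that avoids the finitely many critical values and eventually follows the ray $\arg z=\pi/4$. Since $\Theta$ takes no nonreal value on the real axis, $\omega_+$ stays in the upper half-plane and $\omega_-$ stays in the lower half-plane. Both sides of \eqref{eq:cont} therefore continue along the path and remain equal.

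As $z\to\infty$ on the ray, each inverse tends to a pole of $\Theta$. An inverse tending to infinity is asymptotic to $z$, so it lies in the upper half-plane. An inverse tending to $\theta_i$ satisfies $\omega-\theta_i\sim\gamma h_i\theta_i^2/z$, so it lies in the lower half-plane. Hence $\omega_+\sim z$, while $\omega_-\to\theta_i$ for some $i$, with $|\Im\omega_-|$ of exact order $1/|z|$. The fraction in \eqref{eq:cont} is bounded, and $|G(\omega)|\le\nu([0,M])/|\Im\omega|$. We obtain $\xi(z)=O(|z|)$ along the ray, which is impossible for a sharpened filter.
\end{proof}

Oracle tuning over a compact range of sharpened filters does not remove the loss. Parameterize \eqref{eq:ir} by $\kappa=\zeta/\eta$ and $1/\eta$, with $1/\eta=0$ denoting the exponential filter.

\begin{corollary}[Oracle tuning]\label{cor:tune}
Let $\mathcal F$ be the family of filters whose parameters $(\kappa,1/\eta)$ range over a compact subset of $(0,\infty)\times[0,1)$. For every $H$ in an open dense subset of $\mathcal P_M$, there are $\epsilon>0$ and filters $g_1,\ldots,g_L$ such that
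\[
\min_{l\le L}R(\wb_{g_l})\le\min_{f\in\mathcal F}R(\wb_f)-\epsilon\,(\beta^\top\Sigma\beta+\sigma^2)
\]
for all $\beta$ and $\sigma$, whenever $n$ is large and $(p/n,H_\Sigma)$ is close to $(\gamma,H)$ in $(0,\infty)\times\mathcal P_M$.
\end{corollary}
\begin{proof}
The property is open in $H$, so let $H$ have finite support in $(0,M]$. By Theorem~\ref{thm:generic} and \eqref{eq:lip}, each $f\in\mathcal F$ has an improving filter that also improves, with half the margin, every filter whose $\varphi$ is uniformly close to that of $f$. The map from the parameters to $\varphi$ is continuous in the uniform norm, because it is jointly continuous with $s$ and $\varphi(s)<1/s$. Take a finite subcover of $\mathcal F$.
\end{proof}

\section{Application: ridge and gradient flow on nearly square designs}

The separation argument does not estimate the margin, which may be small. In the following regime the improving filter is ridge itself, the margin is explicit, and no genericity assumption is needed.

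\begin{theorem}[An explicit uniform gain]\label{thm:square}
Under \eqref{eq:model}, fix $0<M_0\le M<\infty$ and let $p/n\to1$. Let $\wb^{\,\infty}_\kappa$ be the exponential estimator, and let $\wb^{\,R}_\kappa$ be ridge with penalty $\zeta=(1+\sqrt2)\kappa/4$. Then
\[
\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \sup
\left|\frac{R(\wb^{\,R}_\kappa)}{R(\wb^{\,\infty}_\kappa)}-\sqrt{\frac{\pi(1+\sqrt2)}8}\right|=0,
\]
where the supremum is over all $\beta\in\R^p$, $\sigma>0$ and $M_0I\preceq\Sigma\preceq MI$. The constant equals $0.9736\ldots$
\end{theorem}
\begin{proof}
Let $H$ be carried by $[M_0,M]$, let $t\in[M_0,M]$, and put $\bar h=\int x^{-1}H(dx)$. The asymptotic relations below are uniform in $H$ and $t$.

For $c>0$, set $k_c=-\omega(-c)>0$. With $\gamma=1$, equation \eqref{eq:mp} gives $c=k_c^2\int(x+k_c)^{-1}H(dx)$. Hence $k_c\sim(c/\bar h)^{1/2}$ as $c\downarrow0$. By \eqref{eq:Pt}, $\int t(s+c)^{-1}P_t(ds)=t/(t+k_c)\to1$. Thus $P_t$ has no atom at zero, $\mu_t(ds)=ts^{-1}P_t(ds)$ is a probability measure, and
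\[
B_f(t):=1+tJ_f(t)=\int(1-f)^2\,d\mu_t .
\]
The limiting risk in Lemma~\ref{lem:limit} is $\sum_j\beta_j^2B_f(t_j)+\sigma^2V_f$. Furthermore,
\begin{equation}\label{eq:edge}
\int\frac{\mu_t(ds)}{s+c}=\frac{k_c}{c(t+k_c)}\sim\frac1{t\sqrt{\bar hc}},
\qquad
\int\frac{P_0(ds)}{s+c}=\frac1{k_c}\sim\sqrt{\frac{\bar h}{c}} .
\end{equation}

If a measure $\mu$ satisfies $\int(s+c)^{-1}\mu(ds)\sim Cc^{-1/2}$ as $c\downarrow0$, then
\begin{equation}\label{eq:taub}
\kappa^{-1/2}\int h(s/\kappa)\,\mu(ds)\longrightarrow\frac C\pi\int_0^\infty h(u)u^{-1/2}\,du
\qquad(\kappa\downarrow0)
\end{equation}
whenever $(1+u)h(u)$ is continuous on $[0,\infty]$. For $h(u)=1/(u+c)$ this is the hypothesis. The functions $(1+u)/(u+c)$ span a dense subspace of $C[0,\infty]$, and the case $c=1$ controls the approximation error. This argument preserves uniformity.

Write $f(s)=F(s/\kappa)$, and apply \eqref{eq:taub} to $h=(1-F)^2$ and $h=F^2/u$. For both filters under consideration, \eqref{eq:edge} gives
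\[
B_f(t)\sim\frac{\sqrt\kappa}{\pi t\sqrt{\bar h}}\int_0^\infty(1-F)^2u^{-1/2}\,du,
\qquad
V_f\sim\frac{\sqrt{\bar h}}{\pi\sqrt\kappa}\int_0^\infty F^2u^{-3/2}\,du .
\]
The integrals are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
$F(u)$ & $\int(1-F)^2u^{-1/2}\,du$ & $\int F^2u^{-3/2}\,du$\\
\midrule
$u/(u+a)$ & $\pi\sqrt a/2$ & $\pi/(2\sqrt a)$\\
$1-e^{-u}$ & $\sqrt{\pi/2}$ & $2\sqrt\pi\,(2-\sqrt2)$\\
\bottomrule
\end{tabular}
\end{center}
For $a=(1+\sqrt2)/4$, the ratio in each column is $\sqrt{\pi a/2}$, the stated constant.

Finally, fix $\kappa$. Every sequence of covariances has a subsequence along which $H_\Sigma$ converges to some $H$ on $[M_0,M]$. For this $H$, both $V_f$ and $\min_{t\in[M_0,M]}B_f(t)$ are positive. The error term in Lemma~\ref{lem:limit} is therefore negligible in the ratio of risks, uniformly in $\beta$ and $\sigma$.
\end{proof}

\section{Conclusion}

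Under Gaussian random design, averages of ridge regressions are singled out twice among filters with a continuous positive penalty function. They are the filters that are Bayes in arbitrarily large dimensions and samples when the noise variance is known. They are also the filters that admit no uniform improvement near any bounded population spectrum in the proportional limit. Within the IR family, this places a sharp boundary at $\eta=1$. The softened orders share both properties with ridge, and the sharpened orders have neither.

These results are compatible with the large gains over ridge that sharpening achieves for smooth signals in \cite{VV}. They show that, for generic spectra in the proportional regime, some other fixed filter does better still, whatever the signal. The analysis concerns coefficient risk and filters that do not depend on the response. We leave open the corresponding classification for out-of-sample prediction, and the exact admissibility of sharpened filters when the covariance is completely unrestricted.

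\section{Appendix}

\textbf{Proof of Proposition~\ref{prop:pos}.} For $u=0$ the statement is the classical Laplace representation of a negative power of the determinant; see \cite{SS} for that theory. For general $u$ we invert the transform through a saddle point. The estimate in Step~1 is a complex counterpart of the link between matrix monotonicity and self-concordance in \cite{FT}.

\begin{proof}
The term $a$ in \eqref{eq:cbf} multiplies $Q_u$ by $e^{-a\|u\|^2}$, and the term $bs$ translates it by $buu^\top$. We may therefore assume $a=b=0$. Let $d=p(p+1)/2$, and give the symmetric matrices the Lebesgue measure induced by $\langle\cdot,\cdot\rangle$. For $Z=S+iT$, with $S\succ-c_0I$ and $T$ real symmetric, define
\[
\Phi(Z)=A\log\det(Z+c_0I)+\int u^\top Z(Z+cI)^{-1}u\,\rho(dc).
\]
The branch of the logarithm is real at $T=0$. The integrand is $O((1+c)^{-1})$ locally uniformly in $Z$, so $\Phi$ is holomorphic on this tube. We must represent $e^{-\Phi}$ as the Laplace transform of a nonnegative measure.

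\emph{Step 1: two bounds that do not depend on $u$, $S$ or $\rho$.}
For $c\ge c_0$ put
\[
R_c=(S+cI)^{-1},\qquad D_c=R_c^{1/2}TR_c^{1/2},\qquad v_c=(cR_c)^{1/2}u,
\]
and let $h=\|D_{c_0}\|_F$. Since $D_c=BD_{c_0}B$ for the contraction $B=R_c^{1/2}R_{c_0}^{-1/2}$, every eigenvalue of $D_c$ has modulus at most $h$. Using $Z+cI=R_c^{-1/2}(I+iD_c)R_c^{-1/2}$, we find
\begin{align*}
E(T)&:=\Phi(S+iT)-\Phi(S)-i\langle\nabla\Phi(S),T\rangle\\
&=A\tr\{\log(I+iD_{c_0})-iD_{c_0}\}+\int v_c^\top D_c^2(I+iD_c)^{-1}v_c\,\rho(dc).
\end{align*}
The quadratic part of $E$ is the positive definite form
\[
q(T)=\frac A2h^2+q_1,\qquad q_1=\int\|D_cv_c\|^2\,\rho(dc).
\]
For real $x$, we have $|\log(1+ix)-ix-x^2/2|\le|x|^3/3$ and $|x^2/(1+ix)-x^2|\le|x|^3$. Since $h^2\le2q/A$,
\begin{equation}\label{eq:b1}
|E-q|\le\frac A3h^3+hq_1\le hq\le\sqrt{2/A}\;q^{3/2}.
\end{equation}
Also $\det(I+D_{c_0}^2)\ge1+h^2$ and $\Re\{x^2/(1+ix)\}=x^2/(1+x^2)$. By concavity of the logarithm,
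\begin{equation}\label{eq:b2}
\Re E\ge\frac A2\log(1+h^2)+\frac{q_1}{1+h^2}\ge\frac A2\log\Big(1+\frac{2q}A\Big).
\end{equation}

\emph{Step 2: the choice of $A$.}
The right side of \eqref{eq:b2} is also a lower bound for $q$. Hence \eqref{eq:b1} and \eqref{eq:b2} give
\[
|e^{-E}-e^{-q}|\le\sqrt{2/A}\;q^{3/2}\,(1+2q/A)^{-A/2}.
\]
Make a linear change of variables $T\mapsto x\in\R^d$ such that $q(T)=\|x\|^2$. The last factor is nonincreasing in $A$, so for $A\ge d+4$,
\[
\Big|\int e^{-E}\,dx-\pi^{d/2}\Big|
\le\sqrt{\frac2A}\int_{\R^d}\|x\|^3\Big(1+\frac{2\|x\|^2}{d+4}\Big)^{-(d+4)/2}dx .
\]
The integral on the right is finite and depends only on $d$. Fix $A\ge d+4$ so large that the right side is less than $\pi^{d/2}$. Since $E(-T)=\overline{E(T)}$, the integral of $e^{-E}$ is real. We conclude that
\begin{equation}\label{eq:positive}
\int e^{-E(T)}\,dT>0\qquad\text{for every }S\succ-c_0I\text{ and every }u.
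\end{equation}

\emph{Step 3: inversion and support.}
Define
\[
k_u(W)=(2\pi)^{-d}\int\exp\{\langle W,S+iT\rangle-\Phi(S+iT)\}\,dT .
\]
By \eqref{eq:b2}, $|e^{-\Phi(S+iT)}|\le e^{-\Phi(S)}(1+h^2)^{-A/2}$. This bound decays and is integrable in $T$, locally uniformly in $S$. Cauchy's theorem, applied in one direction at a time, shows that $k_u$ does not depend on $S$. It is real by conjugation symmetry, and it is jointly continuous in $(u,W)$ by dominated convergence.

The substitution $T\mapsto D_{c_0}$ gives $dT=\det(S+c_0I)^{(p+1)/2}\,dD_{c_0}$. For $S\succeq I$ we have $\psi(S)\succeq0$, and so
\[
|k_u(W)|\le Ce^{\langle W,S\rangle}\det(S+c_0I)^{(p+1)/2-A}\le Ce^{\langle W,S\rangle},
\]
with $C$ depending only on $p$. If $w^\top Ww<0$ for some $w$, take $S=I+\lambda ww^\top$ and let $\lambda\to\infty$. This shows that $k_u$ vanishes outside the positive semidefinite cone.

\emph{Step 4: positivity.}
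Let $W\succ0$, and consider $\langle W,S\rangle-\Phi(S)$ on $\{S\succ-c_0I\}$. The function $\psi$ is nondecreasing on $(-c_0,\infty)$, and $\psi(s)=o(s)$ as $s\to\infty$. If $\lambda_1,\ldots,\lambda_p$ are the eigenvalues of $S+c_0I$, it follows that
\[
\langle W,S\rangle-\Phi(S)\ge\sum_{j=1}^p\Big\{\frac12\lambda_{\min}(W)\lambda_j-A\log\lambda_j\Big\}-C'
\]
for a constant $C'$ independent of $S$. The left side therefore attains its minimum at an interior point $S$, where $\nabla\Phi(S)=W$. Evaluating $k_u(W)$ at this point and using \eqref{eq:positive},
\[
k_u(W)=(2\pi)^{-d}e^{\langle W,S\rangle-\Phi(S)}\int e^{-E(T)}\,dT>0 .
\]
By Step~3 and continuity, $k_u\ge0$ everywhere.

\emph{Step 5: the Laplace transform.}
For any $S\succ-c_0I$, the nonnegative function $e^{-\langle W,S\rangle}k_u(W)$ is the inverse Fourier transform of $T\mapsto e^{-\Phi(S+iT)}$, which is bounded, continuous and integrable. Multiply it by $e^{-\epsilon\|W\|_F^2}$ and integrate over $W$. By Fubini's theorem, the result is a Gaussian average of $e^{-\Phi(S+iT)}$ that concentrates at $T=0$ as $\epsilon\downarrow0$. Monotone convergence gives
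\[
\int e^{-\langle W,S\rangle}k_u(W)\,dW=e^{-\Phi(S)} .
\]
The kernel $Q_u(dW)=k_u(W)\,dW$ has the required properties.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKT} A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.

\bibitem{Brown} L. D. Brown. An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18 (1990), 471--493.

\bibitem{Cohen} A. Cohen. All admissible linear estimates of the mean vector. \emph{Ann. Math. Statist.} 37 (1966), 458--463.

\bibitem{DY} P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. \emph{Ann. Statist.} 7 (1979), 269--281.

\bibitem{Dicker} L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22 (2016), 1--37.

\bibitem{DW} E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46 (2018), 247--279.

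\bibitem{FT} L. Faybusovich and T. Tsuchiya. Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems. \emph{Optim. Lett.} 11 (2017), 1513--1526.

\bibitem{FF} I. E. Frank and J. H. Friedman. A statistical view of some chemometrics regression tools. \emph{Technometrics} 35 (1993), 109--135.

\bibitem{HK} A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12 (1970), 55--67.

\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

\bibitem{LMS} R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.

\bibitem{LP} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151 (2011), 233--264.

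\bibitem{Loewner} K. L\"owner. \"Uber monotone Matrixfunktionen. \emph{Math. Z.} 38 (1934), 177--216.

\bibitem{LGH} T. Lu, G. J. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, 2012.

\bibitem{SS} A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Math.} 213 (2014), 323--392.

\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995), 175--192.

\bibitem{SC} J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995), 295--309.

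\bibitem{SKD} T. Stark, G. K\"ostenberger and N. D\"ornemann. Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836, 2026.

\bibitem{VV} K. N. Vasilaky and W. Vasilaky. Spectral regularization beyond ridge regression. arXiv:2611.30440, 2026.

\bibitem{Wu} J. Wu, P. L. Bartlett, J. D. Lee, S. M. Kakade and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
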